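# Attainable Collocated Correlations for the Multivariate Matérn Covariance: Sharp Thresholds for any Number of Components and a Transition to NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which collocated correlation matrices a valid multivariate Matérn covariance can have when its direct covariances are prescribed and all its cross parameters are free. For any spatial dimension and any compact set of direct parameters, we determine a sharp threshold on the smallest eigenvalue. Above it, every correlation matrix is attainable, whatever the number of components. If the bound is lowered by any amount, attainability becomes NP-hard to decide, even for sparse matrices and even up to a fixed tolerance. For matrices with a generic factor structure, we give a condition that is necessary and sufficient as the number of components grows, and show that validity then forces almost all the cross-covariances to become proportional. Finally, when the direct covariances share their smoothness or their scale, we find the sharp threshold on the condition number and prove that the bivariate case is the worst one. These limits belong to the model itself, so no refinement of its validity conditions can remove them.

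## 1. Introduction

### 1.1. Motivation and Context

Two features of a multivariate spatial data set are comparatively easy to infer: the covariance of each variable, and the correlation matrix of the variables at a common location. A coregionalization model should at least reproduce both. When the variables number in the tens, as in exploration geochemistry, the direct covariances are often fitted first and the cross parameters afterwards. Cuevas-Pacheco et al. (2026) treat 36 chemical elements in this way.

In the multivariate Matérn model of Gneiting et al. (2010), each pair of variables has its own scale and smoothness. With $p$ variables, this leaves $p(p-1)$ cross parameters with which to reconcile the direct covariances and the collocated correlations. We study how much this freedom can achieve.

### 1.2. Restrictions on the Collocated Correlations: State of the Art

Gneiting et al. (2010) characterized validity for $p=2$. For larger $p$, sufficient conditions were given in that paper, by Apanasovich et al. (2012) and by Emery et al. (2022). The last authors observed that the earlier conditions can confine the model to weak cross-dependence, and obtained much higher bounds on the collocated correlations. Fahmy and Guinness (2022) compared these parameterizations on data and found diminishing returns from added flexibility. Yarger et al. (2023) kept the Matérn direct covariances but used cross-covariances of another form.

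Sufficient conditions cannot show whether a restriction is due to the model or to the method of proof. A validity test for a fully specified model does not settle the matter either, because the cross parameters still have to be found. To our knowledge, the attainable correlation matrices have not been studied for general $p$ with unrestricted cross parameters.

Realizability of dependence matrices is known to be NP-complete for binary variables (Pitowsky, 1991) and for tail dependence (Janßen et al., 2022). In those problems the difficulty comes from constraints on the distribution. Here the fields may be Gaussian, and the difficulty comes from the parametric form of their cross-covariances.

### 1.3. Our Contribution

We attach an explicit constant $\kappa$ to the set of direct parameters and show that attainability passes from automatic to NP-hard when the lower bound on the smallest eigenvalue crosses $1-\kappa$. A jump of this kind is known for satisfiability with a bounded number of occurrences (Kratochvíl et al., 1993). We then solve the problem for two classes of matrices of practical interest. Table 1 lists the results.

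| Result | Direct covariances | Correlation matrices | Conclusion |
|---|---|---|---|
| Theorem 1 | Arbitrary Matérn | $\lambda_{\min}>1-\kappa$ | All attainable; sharp |
| Theorem 2 | Arbitrary Matérn | Any weaker bound on $\lambda_{\min}$ | Attainability is NP-hard |
| Theorem 3 | Arbitrary Matérn | Generic factor structure, $p\to\infty$ | Necessary and sufficient condition; proportional cross-covariances |
| Theorem 4 | Common smoothness or scale | Condition number within the bivariate limit | All attainable; sharp |

*Table 1: Summary of the results, all of which hold in every spatial dimension.*

Section 2 sets out the background and Section 3 states the theorems. Section 4 relates them to the conditions of Emery et al. (2022), Section 5 gives numerical values and Section 6 concludes. Appendices A to C contain the lemmas, the construction behind Theorem 2 and the proofs.

## 2. Background

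### 2.1. Matérn and Gaussian Correlation Functions

Fix $d\ge1$. For $\theta=(\alpha,\nu)\in(0,\infty)^2$, the Matérn correlation function in $\mathbb R^d$ and its spectral density are

$$
k_\theta(\boldsymbol h)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\alpha\|\boldsymbol h\|)^\nu\mathcal K_\nu(\alpha\|\boldsymbol h\|),\qquad
\widetilde k_\theta(\boldsymbol\omega)=\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)\pi^{d/2}}\,\frac{\alpha^{2\nu}}{(\alpha^2+\|\boldsymbol\omega\|^2)^{\nu+d/2}},
\tag{1}
$$

where $\mathcal K_\nu$ is the modified Bessel function of the second kind. The density integrates to one.

Let $\mathcal M$ be the set of these correlation functions. Let $\overline{\mathcal M}$ consist of $\mathcal M$ and the Gaussian correlations $\exp(-\beta\|\boldsymbol h\|^2)$, $\beta>0$. Inequalities between spectral densities are meant at every frequency.

### 2.2. Multivariate Matérn Model and Attainable Matrices

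The $p$-variate Matérn model is the symmetric matrix-valued function

$$
\mathbf K(\boldsymbol h)=[K_{ij}(\boldsymbol h)]_{i,j=1}^p=[\sigma_{ij}k_{ij}(\boldsymbol h)]_{i,j=1}^p,\qquad k_{ij}\in\mathcal M,\quad\sigma_{ii}>0.
\tag{2}
$$

It is *valid* if it is the covariance of a stationary random field $(Z_1,\dots,Z_p)$ on $\mathbb R^d$. By Cramér's criterion, this holds exactly when $\widetilde{\mathbf K}=[\sigma_{ij}\widetilde k_{ij}]$ is positive semidefinite at every frequency (Gneiting et al., 2010). The collocated correlation matrix $\mathbf R$ has entries $\rho_{ij}=\sigma_{ij}/\sqrt{\sigma_{ii}\sigma_{jj}}$. The minors of order two of a valid model give

$$
|\rho_{ij}|\,\widetilde k_{ij}\le(\widetilde k_{ii}\,\widetilde k_{jj})^{1/2}.
\tag{3}
$$

A correlation matrix is *attainable* with direct parameters $\theta_1,\dots,\theta_p$ if it is the collocated correlation matrix of a valid model (2) with $k_{ii}=k_{\theta_i}$ for all $i$.

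We write $\lambda_{\min}$ and $\lambda_{\max}$ for extreme eigenvalues. Matrix products are ordinary products, and $\circ$ denotes the element-wise product.

### 2.3. The Common Part of a Family of Matérn Correlations

Throughout, $\Theta$ is a nonempty compact subset of $(0,\infty)^2$ that contains the direct parameters. It may be finite. Define

$$
\kappa(\Theta)=\sup_{\theta_0\in(0,\infty)^2}\ \inf_{\theta\in\Theta}\ \inf_{\boldsymbol\omega\in\mathbb R^d}\ \frac{\widetilde k_\theta(\boldsymbol\omega)}{\widetilde k_{\theta_0}(\boldsymbol\omega)}.
\tag{4}
$$

Thus $\kappa(\Theta)$ is the supremum of the numbers $c$ for which a single Matérn structure $ck_{\theta_0}$ can be subtracted from every $k_\theta$, $\theta\in\Theta$, leaving a covariance.

The innermost infimum is elementary. Write $\theta_0=(\alpha_0,\nu_0)$.

- If $\nu_0<\nu$, it is zero.
- If $\nu_0=\nu$, it is $\min\{(\alpha_0/\alpha)^d,(\alpha/\alpha_0)^{2\nu}\}$.
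- If $\nu_0>\nu$, it is reached when $\|\boldsymbol\omega\|^2$ is the positive part of $\{(\nu+d/2)\alpha_0^2-(\nu_0+d/2)\alpha^2\}/(\nu_0-\nu)$.

The envelopes $g_-=\min_{\theta\in\Theta}\widetilde k_\theta$ and $g_+=\max_{\theta\in\Theta}\widetilde k_\theta$ are continuous, bounded and integrable. Also, $g_-$ dominates a positive multiple of $(1+\|\boldsymbol\omega\|^2)^{-\nu_{\max}-d/2}$, where $\nu_{\max}$ is the largest smoothness in $\Theta$. Hence

$$
0<\kappa(\Theta)\le\int_{\mathbb R^d}g_-(\boldsymbol\omega)\,\mathrm d\boldsymbol\omega\le1,
\tag{5}
$$

and $\kappa(\Theta)=1$ exactly when $\Theta$ is a single point.

## 3. Sharp Attainability Conditions for the Multivariate Matérn Model

The first two theorems describe the two sides of the eigenvalue threshold.

**Theorem 1 (eigenvalue threshold).**

**(A)** For every $p$ and all $\theta_1,\dots,\theta_p\in\Theta$, each correlation matrix with $\lambda_{\min}(\mathbf R)>1-\kappa(\Theta)$ is attainable. One cross scale and one cross smoothness, shared by all the pairs, suffice.

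**(B)** Let $\kappa(\Theta)<\rho\le1$. For every large enough $p$, there are $\theta_1,\dots,\theta_p\in\Theta$ for which the correlation matrix with all off-diagonal entries equal to $\rho$ is not attainable. Its smallest eigenvalue is $1-\rho$.

Part (A) is elementary. Part (B) says that the $p(p-1)$ free cross parameters give no better guarantee, uniformly in $p$, than two do. They can help for particular matrices, but recognizing those matrices is intractable unless $\mathrm P=\mathrm{NP}$.

**Theorem 2 (NP-hardness below the threshold).** Let $0\le\lambda<1-\kappa(\Theta)$. There exist a finite set $\Theta'\subset\Theta$ and constants $\delta>0$ and $N$ with the following property. Suppose that one is given $\theta_1,\dots,\theta_p\in\Theta'$ and a rational covariance matrix $\boldsymbol\sigma$ whose correlation matrix $\mathbf R$ has $\lambda_{\min}(\mathbf R)>\lambda$ and at most $N$ nonzero entries per row. Then it is NP-hard to distinguish between the two cases:

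1. $\mathbf R$ is attainable;
2. no correlation matrix $\mathbf R'$ with $\max_{i,j}|\rho'_{ij}-\rho_{ij}|\le\delta$ is attainable.

Here $d$, $\Theta$ and $\lambda$ are fixed, and the $\theta_i$ are given as labels. The theorem applies as soon as two different direct covariances are allowed, for instance two exponential covariances in the plane with arbitrarily close scales. The eigenvalues of $\mathbf R$ lie in $(\lambda,N]$, so the hardness is not caused by ill-conditioning.

We next consider correlations explained by a fixed number $r$ of factors. Let $(\theta_i,\boldsymbol u_i)_{i\ge1}$ be a sequence with $\theta_i\in\Theta$ and loadings $\boldsymbol u_i$ in the closed unit ball of $\mathbb R^r$. We call it *generic* if

- its empirical distributions converge weakly to a law $P$ whose support contains all its terms;
- $P$ gives probability zero to the event $\boldsymbol u\in H$, for every proper linear subspace $H$ of $\mathbb R^r$.

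Independent draws from a law under which $\boldsymbol u$ has a density are almost surely generic.

**Theorem 3 (factor structure).** For a generic sequence, the following assertions are equivalent:

1. For each $p$, there is a valid model (2) with direct parameters $\theta_1,\dots,\theta_p$, and the collocated correlations of these models satisfy
$$
\frac1{p^2}\sum_{i,j=1}^p\big(\rho^{(p)}_{ij}-\langle\boldsymbol u_i,\boldsymbol u_j\rangle\big)^2\longrightarrow0.
\tag{6}
$$
2. There is $k_0\in\overline{\mathcal M}$ such that $\|\boldsymbol u_i\|^2\,\widetilde k_0\le\widetilde k_{\theta_i}$ for all $i$.

Moreover, every sequence of models as in assertion 1 satisfies

$$
\inf_{k\in\overline{\mathcal M}}\ \frac1{p^2}\sum_{i,j=1}^p\sup_{\boldsymbol h}\big|k^{(p)}_{ij}(\boldsymbol h)-k(\boldsymbol h)\big|\longrightarrow0.
\tag{7}
$$

An assumption at lag zero therefore forces almost all the cross-covariances to share one shape at all lags.

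These obstructions disappear when $\lambda_{\max}$ is small enough relative to $\lambda_{\min}$. Put

$$
\varrho(\mathbf R)=\frac{\lambda_{\max}(\mathbf R)-\lambda_{\min}(\mathbf R)}{\lambda_{\max}(\mathbf R)+\lambda_{\min}(\mathbf R)}.
$$

This is an increasing function of the condition number, and it equals $|\rho_{12}|$ when $p=2$.

**Theorem 4 (condition number threshold).** Assume that either

**(A)** $\Theta=[\alpha_-,\alpha_+]\times\{\nu\}$, and set $\ell=\ln(\alpha_+/\alpha_-)$ and
$$
\rho_\star=\max_{0\le\gamma\le1}\ \cosh(\gamma\ell)^{-\nu}\cosh((1-\gamma)\ell)^{-d/2};
\tag{8}
$$

or

**(B)** $\Theta=\{\alpha\}\times[\nu_-,\nu_+]$, and set $\Phi(\nu)=\Gamma(\nu)/\Gamma(\nu+d/2)$ and
$$
\rho_\star=\frac{\Phi((\nu_-+\nu_+)/2)}{\sqrt{\Phi(\nu_-)\Phi(\nu_+)}}.
\tag{9}
$$

Then, for every $p$ and all $\theta_1,\dots,\theta_p\in\Theta$, each correlation matrix with $\varrho(\mathbf R)\le\rho_\star$ is attainable. Conversely, every valid bivariate Matérn model whose direct parameters are the two endpoints of $\Theta$ has $|\rho_{12}|\le\rho_\star$.

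The cross parameters are explicit and do not depend on $\mathbf R$. In (A), with $\gamma$ a maximizer in (8), they are $\nu_{ij}=\nu$ and

$$
\alpha_{ij}^2=\frac{\alpha_i^{2\gamma}+\alpha_j^{2\gamma}}{\alpha_i^{2\gamma-2}+\alpha_j^{2\gamma-2}}.
\tag{10}
$$

In (B), they are those of the parsimonious model of Gneiting et al. (2010): $\alpha_{ij}=\alpha$ and $\nu_{ij}=(\nu_i+\nu_j)/2$. The bivariate bound (9) for that model is due to them.

## 4. Comparison with the Sufficient Conditions in Emery et al. (2022)

### 4.1. General Statements

The negative statements above cover all valid models, hence every set of sufficient conditions. On the positive side, the models (10) belong to the class in Theorem 2B of Emery et al. (2022), with hyperparameter $\psi_{ij}=(\alpha_i^{2\gamma-2}+\alpha_j^{2\gamma-2})/2$. Theorem 4A shows that this class achieves the best possible guarantee in terms of the condition number.

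Their simpler conditions do not achieve it. Already for $p=2$, their Example 1 requires $|\rho_{12}|\le\cosh(\ell)^{-d/2}$ and their Example 3 requires $|\rho_{12}|\le\cosh(\ell)^{-\nu}$. The latter is also the condition of Apanasovich et al. (2012) for constant smoothness. These are the values at $\gamma=0$ and $\gamma=1$ in (8), whereas the maximum is interior when $\ell>0$.

### 4.2. First Example

The second example in Section 4 of Emery et al. (2022) has a constant off-diagonal correlation, with a bound that does not depend on $p$. Its direct covariances are identical, so $\kappa=1$ and the bound reflects only the chosen cross parameters.

Now take two direct covariances with the same smoothness $\nu$ and scale ratio $e^\ell$. For $p=2$, the largest correlation is $\rho_\star$, and

$$
1-\rho_\star\sim\frac{\nu d}{2(2\nu+d)}\,\ell^2,\qquad \ell\to0.
$$

With many variables of each kind, the proof of Theorem 1 shows that the supremum of the attainable common correlations tends to $\kappa$. Taking $\nu_0=\nu$ in (4) gives

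$$
\kappa\ge\exp\Big(-\frac{2\nu d}{2\nu+d}\,\ell\Big).
\tag{11}
$$

By (5), $1-\kappa$ is at least the total variation distance between the two spectral densities. It is therefore of exact order $\ell$. The cost of unequal scales is quadratic for two variables and linear for many.

### 4.3. Second Example

Let $\theta_-\ne\theta_+$ have the same smoothness, and let $\kappa(\{\theta_-,\theta_+\})<c<1$. Give half of the variables the parameter $\theta_-$ and loadings drawn uniformly from a small disc around $(\sqrt c,0)$. Give the others $\theta_+$ and loadings drawn from a small disc around $(0,\sqrt c)$.

The ratio $\widetilde k_{\theta_-}/\widetilde k_{\theta_+}$ is bounded away from zero and infinity, so for small discs

$$
u_{i1}^2\widetilde k_{\theta_-}+u_{i2}^2\widetilde k_{\theta_+}\le\widetilde k_{\theta_i}.
$$

A linear model of coregionalization with two independent Matérn factors and independent residuals then has exactly the direct covariances $k_{\theta_i}$ and the correlations $\langle\boldsymbol u_i,\boldsymbol u_j\rangle$, $i\ne j$. In contrast, assertion 2 of Theorem 3 fails for small discs (Lemma 3 below), so no sequence of multivariate Matérn models satisfies (6).

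If the discs have radius zero, two independent groups of variables do form a valid multivariate Matérn model. The genericity assumption in Theorem 3 therefore cannot be dropped.

## 5. Planar Exponential Illustration

Take $d=2$ and $\nu=1/2$, as in the geochemical study of Emery et al. (2022), and let $L=\alpha_+/\alpha_-$ and $q=L^{2/3}$. The envelope $g_-$ is the minimum of the two extreme spectral densities, which cross at $\|\boldsymbol\omega\|^2=\alpha_-^2q(q+1)$. Then (5) and (11) give

$$
\frac1q\le\kappa\le1-\frac{q-1}{\sqrt{1+q+q^2}}.
$$

| $L$ | Bounds on $\kappa$ | $\rho_\star$ | Condition number, optimal $\gamma$ | Condition number, $\gamma=1$ |
|---|---|---|---|---|
| 1.25 | 0.861 to 0.915 | 0.992 | 241 | 161 |
| 2 | 0.629 to 0.741 | 0.925 | 25.6 | 17.9 |
| 4 | 0.396 to 0.517 | 0.749 | 6.9 | 5.3 |

*Table 2: Thresholds for exponential direct covariances in the plane. Guaranteed condition numbers are rounded down.*

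With scales that differ by a factor of at most two, every correlation matrix with condition number up to 25 is attainable, for any number of variables. A common correlation of $0.75$ is nevertheless unattainable once there are enough variables at each extreme scale.

## 6. Conclusions

The multivariate Matérn model has intrinsic limits on its collocated correlations. In terms of the smallest eigenvalue, the exact limit is $1-\kappa$. Beyond it, no polynomial-time criterion on the direct parameters and the correlation matrix can be necessary and sufficient unless $\mathrm P=\mathrm{NP}$. For correlations driven by a few generic factors, the model becomes asymptotically separable, apart from independent residuals. For well-conditioned matrices with a common smoothness or scale, it performs as well for all $p$ as it does for $p=2$.

Theorem 2 concerns the existence of suitable cross parameters, not the verification of a fully specified model. Its constants and the convergence in Theorem 3 come from compactness, so we give no rates. Nugget effects and the sharp condition number threshold when scale and smoothness vary together are not treated here.

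## Appendix A. Technical Lemmas with their Proofs

For a bounded continuous function $f$ on $\mathbb R^d$, let $\|f\|_*$ be its $L^2$ norm under the standard Gaussian distribution. This is a norm, and $\|f\|_*\le\sup|f|$.

**Lemma 1.** The set $\overline{\mathcal M}$ is linearly independent.

*Proof.* This is essentially the identifiability of finite gamma mixtures (Teicher, 1963). As functions of $\|\boldsymbol\omega\|^2$, the spectral densities are positive multiples of the Laplace transforms of the functions $t^{\nu+d/2-1}e^{-\alpha^2t}$ or, in the Gaussian case, of point masses. In a vanishing finite combination, the atomic and absolutely continuous parts vanish separately. The atoms are distinct, and the functions have distinct orders of magnitude as $t\to\infty$. All the coefficients are therefore zero. ∎

**Lemma 2.** Let $g$ be bounded and integrable. Every sequence $k_n\in\overline{\mathcal M}$ with $\widetilde k_n\le g$ has a subsequence that converges uniformly to some $k\in\overline{\mathcal M}$, with pointwise convergence of the spectral densities. In particular, if such a sequence converges for $\|\cdot\|_*$, it converges in these two senses.

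*Proof.* The spectral densities of members of $\overline{\mathcal M}$ are the probability densities of the form

$$
A(1+\tau\beta\|\boldsymbol\omega\|^2)^{-1/\tau},\qquad A,\beta>0,\quad0\le\tau<2/d,
\tag{A.1}
$$

where $\tau=0$ means $Ae^{-\beta\|\boldsymbol\omega\|^2}$. Pass to a subsequence along which $A_n\to A\le g(\boldsymbol 0)$, $\tau_n\to\tau\in[0,2/d]$ and $\beta_n\to\beta\in[0,\infty]$.

If $\beta=\infty$, the densities tend to zero off the origin, because (A.1) is nondecreasing in $\tau$. Otherwise they tend to (A.1). By dominated convergence, the limit has integral one. This excludes $\beta=\infty$, $\beta=0$, $A=0$ and $\tau=2/d$. The convergence holds in $L^1$, so the Fourier transforms converge uniformly. ∎

For $c>0$, put

$$
\mathcal S(\Theta,c)=\{k\in\overline{\mathcal M}:\ c\,\widetilde k\le\widetilde k_\theta\ \text{ for all }\theta\in\Theta\}.
$$

By Lemma 2, this set is compact for uniform convergence. By (4), it meets $\mathcal M$ when $c<\kappa(\Theta)$.

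**Lemma 3.**

1. For $k_0\in\overline{\mathcal M}$ and $\eta>0$, there is $k\in\mathcal M$ with $\widetilde k\le\widetilde k_0+\eta g_-$.
2. If $c>\kappa(\Theta)$, then $\mathcal S(\Theta,c)$ is empty, and $\kappa(\Theta')<c$ for some finite nonempty $\Theta'\subset\Theta$.

*Proof.* For part 1, we may assume that $\widetilde k_0=Ae^{-\beta\|\boldsymbol\omega\|^2}$. Let $f_\tau$ be (A.1) with the same $A$ and $\beta$. For small $\tau>0$, the function $(f_\tau-\widetilde k_0)/g_-$ is continuous and vanishes at infinity. It decreases to zero as $\tau\downarrow0$, uniformly by Dini's theorem. Since $\int f_\tau\ge1$, we can take $\widetilde k=f_\tau/\int f_\tau$.

For part 2, if $k_0\in\mathcal S(\Theta,c)$, part 1 gives $c\widetilde k\le(1+c\eta)g_-$. Letting $\eta\to0$ yields $c\le\kappa(\Theta)$, a contradiction. Now choose $c'\in(\kappa(\Theta),c)$. The compact sets $\mathcal S(\{\theta\},c')$, $\theta\in\Theta$, have an empty intersection, so finitely many of them do. The corresponding set $\Theta'$ has $\kappa(\Theta')\le c'$. ∎

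The next lemma is a projection estimate of the kind used for approximate factor models (Chamberlain and Rothschild, 1983).

**Lemma 4.** Let (2) be valid, let $\boldsymbol\Pi$ be an orthogonal projection in $\mathbb R^p$, and let $\mathbf L$ be a symmetric matrix with $\boldsymbol\Pi\mathbf L=\mathbf L$. For every $\boldsymbol h$,

$$
\|\mathbf K(\boldsymbol h)-\boldsymbol\Pi\mathbf K(\boldsymbol h)\boldsymbol\Pi\|_F^2\le2\operatorname{tr}(\boldsymbol\sigma)\,\|\boldsymbol\sigma-\mathbf L\|_{\rm op},
$$

where the norms are the Frobenius and operator norms.

*Proof.* Let $\boldsymbol y$ be a unit vector with $\boldsymbol\Pi\boldsymbol y=\boldsymbol 0$. The $i$-th entry of $\mathbf K(\boldsymbol h)\boldsymbol y$ is the covariance of $Z_i(\boldsymbol 0)$ and $\sum_jy_jZ_j(\boldsymbol h)$. By the Cauchy–Schwarz inequality, its square is at most

$$
\sigma_{ii}\,\boldsymbol y^\top\boldsymbol\sigma\boldsymbol y=\sigma_{ii}\,\boldsymbol y^\top(\boldsymbol\sigma-\mathbf L)\boldsymbol y\le\sigma_{ii}\|\boldsymbol\sigma-\mathbf L\|_{\rm op}.
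$$

This bounds the squared norm of the $i$-th row of $\mathbf K(\mathbf I-\boldsymbol\Pi)$. Now write

$$
\mathbf K-\boldsymbol\Pi\mathbf K\boldsymbol\Pi=\mathbf K(\mathbf I-\boldsymbol\Pi)+(\mathbf I-\boldsymbol\Pi)\mathbf K\boldsymbol\Pi.
$$

The two terms are orthogonal for the Frobenius inner product. As $\mathbf K(\boldsymbol h)$ is symmetric, the norm of the second is at most that of the first. ∎

**Lemma 5.** Let $y_-,y_+,y_1,\dots,y_p$ be real measurable functions on a measure space, each $y_i$ lying pointwise between $y_-$ and $y_+$. Assume that $D=\|y_+-y_-\|_{L^2}^2$ is finite. If $\varrho(\mathbf R)\le e^{-D}$, then $[\rho_{ij}\exp\|y_i-y_j\|_{L^2}^2]$ is positive semidefinite.

*Proof.* Subtract $(y_-+y_+)/2$ from all the functions, so that $\|y_i\|^2\le D/4$. Then $\exp\|y_i-y_j\|^2=C_{ij}-S_{ij}$, where

$$
C_{ij}=e^{\|y_i\|^2+\|y_j\|^2}\cosh(2\langle y_i,y_j\rangle),\qquad
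S_{ij}=e^{\|y_i\|^2+\|y_j\|^2}\sinh(2\langle y_i,y_j\rangle).
$$

Both matrices are positive semidefinite, by the power series of $\cosh$ and $\sinh$ and Schur's product theorem. Applying that theorem to $\mathbf R-\lambda_{\min}\mathbf I$ and $\lambda_{\max}\mathbf I-\mathbf R$ gives

$$
\mathbf R\circ(\mathbf C-\mathbf S)\succeq\operatorname{diag}(\lambda_{\min}C_{ii}-\lambda_{\max}S_{ii}).
$$

The right-hand side is nonnegative, because

$$
\frac{S_{ii}}{C_{ii}}\le\tanh\frac D2=\frac{1-e^{-D}}{1+e^{-D}}\le\frac{1-\varrho(\mathbf R)}{1+\varrho(\mathbf R)}=\frac{\lambda_{\min}}{\lambda_{\max}}.\qquad∎
$$

When each $y_i$ equals $y_-$ or $y_+$, Lemma 5 reduces to Wielandt's inequality (Horn and Johnson, 2013).

## Appendix B. Encoding a Satisfiability Problem in a Covariance Matrix

We use the following NP-complete problem (Gonzalez, 1985, in the language of exact covers; Moore and Robson, 2001). An instance consists of Boolean variables $v$ and clauses $C$. Each clause is a set of three variables, and each variable belongs to three clauses. A *solution* is an assignment $\xi_v\in\{0,1\}$ with $\sum_{v\in C}\xi_v=1$ for every $C$. The problem is to decide whether a solution exists.

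Given an instance, form the real vector space with basis

$$
\mathsf Y_C,\ \mathsf A_C,\ \mathsf B_C,\ \mathsf E_C,\ \mathsf W_C\ \ (\text{all }C),\qquad\mathsf P_{Cv}\ \ (v\in C),\qquad\mathsf X_v\ \ (\text{all }v).
$$

The *nodes* are the basis vectors and the vectors

$$
\begin{gathered}
\mathsf U_C=\mathsf Y_C+\mathsf A_C-\mathsf W_C,\qquad
\mathsf T_C=\mathsf Y_C+\mathsf B_C,\qquad
\mathsf Q_C=\sum_{v\in C}\mathsf P_{Cv}-\mathsf A_C-2\mathsf B_C+\mathsf E_C,\\
\mathsf Y_C-\mathsf X_v\ \ (v\in C),\qquad
\mathsf P_{Cv}-\mathsf P_{C'v}\ \ (v\in C\cap C',\ C\ne C').
\end{gathered}
\tag{B.1}
$$

The nodes $\mathsf W_C$ have *type* 1, and all the others have type 0.

Fix an integer $M\ge1$ and put $\varepsilon=1/(7M)$. Define a symmetric bilinear form $G$ on the basis as follows. Its diagonal entries are $1$, except that $G(\mathsf W_C,\mathsf W_C)=2\varepsilon$. Its off-diagonal entries equal $\varepsilon$ on the pairs

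- (i) $\{\mathsf W_C,\mathsf Y_C\}$, $\{\mathsf W_C,\mathsf A_C\}$, $\{\mathsf W_C,\mathsf E_C\}$ and $\{\mathsf Y_C,\mathsf A_C\}$;
- (ii) $\{\mathsf Y_C,\mathsf B_C\}$;
- (iii) $\{\mathsf Y_C,\mathsf P_{Cv}\}$ and $\{\mathsf X_v,\mathsf P_{Cv}\}$, for $v\in C$;

and vanish elsewhere.

Any assignment $\xi$ splits $G$ as $G_0+G_1$. The form $G_1$ consists of the entries $G(\mathsf W_C,\mathsf W_C)$, the entries (i), and the entries (iii) with $\xi_v=1$. The form $G_0$ consists of the remaining entries.

**Lemma 6.**

1. For any assignment, $G_0+sG_1$ is positive semidefinite for $0\le s\le M$. The form $G$ is positive definite.
2. If $\xi$ is a solution, then for any two nodes $\mathsf n,\mathsf n'$, at least one of $G_0(\mathsf n,\mathsf n')$ and $G_1(\mathsf n,\mathsf n')$ is zero. If $\mathsf n$ has type $a$, then $G_{1-a}(\mathsf n,\mathsf n)=0$.

*Proof.* Consider a vector with coordinates $w_C$ on the $\mathsf W_C$ and $\boldsymbol z$ on the other basis vectors. Each of the latter is paired with at most five others. The value of $G_0+sG_1$ at this vector is thus at least

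$$
(1-5M\varepsilon)\|\boldsymbol z\|^2+2s\varepsilon\sum_Cw_C(w_C+z_{\mathsf Y_C}+z_{\mathsf A_C}+z_{\mathsf E_C})
\ge\Big(1-\frac{13}2M\varepsilon\Big)\|\boldsymbol z\|^2=\frac{\|\boldsymbol z\|^2}{14},
$$

where we used $w(w+t)\ge-t^2/4$. When $s=1$ and $\boldsymbol z=\boldsymbol 0$, the value is $2\varepsilon\sum_C w_C^2$. This proves part 1.

For part 2, note first that $G_0(\mathsf W_C,\cdot)=0$. Divide the type 0 nodes into

- *left* nodes: $\mathsf Y_C$, $\mathsf T_C$, $\mathsf U_C$, $\mathsf X_v$ and $\mathsf Y_C-\mathsf X_v$;
- *right* nodes: $\mathsf A_C$, $\mathsf B_C$, $\mathsf E_C$, $\mathsf Q_C$, $\mathsf P_{Cv}$ and $\mathsf P_{Cv}-\mathsf P_{C'v}$.

The linear form $G_1(\mathsf U_C,\cdot)$ vanishes on the basis, except for

$$
G_1(\mathsf U_C,\mathsf E_C)=-\varepsilon,\qquad G_1(\mathsf U_C,\mathsf P_{Cv})=\varepsilon\xi_v.
\tag{B.2}
$$

It therefore vanishes on all left nodes. The other left nodes lie in the span of the $\mathsf Y$, $\mathsf B$ and $\mathsf X$ vectors, on which $G_1$ is zero. The right nodes lie in the span of the $\mathsf A$, $\mathsf B$, $\mathsf E$ and $\mathsf P$ vectors, on which $G_1$ is also zero. Hence $G_1$ vanishes on any two nodes of the same side.

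It remains to pair a left node $\mathsf n$ with a right node.

- We have $G_1(\mathsf n,\mathsf B_C)=0$ and $G_0(\mathsf n,\mathsf E_C)=0$.
- We have $G_0(\mathsf n,\mathsf A_C)=0$ unless $\mathsf n=\mathsf U_C$, and $G_1(\mathsf U_C,\mathsf A_C)=0$.
- We have $G_{1-\xi_v}(\mathsf n,\mathsf P_{Cv})=0$ for every $C\ni v$. This also covers $\mathsf P_{Cv}-\mathsf P_{C'v}$.
- Since $\xi$ is a solution,
$$
G_1(\mathsf Y_C,\mathsf Q_C)=\varepsilon\Big(\sum_{v\in C}\xi_v-1\Big)=0,\qquad G_0(\mathsf Y_C,\mathsf Q_C)=\varepsilon\Big(\sum_{v\in C}(1-\xi_v)-2\Big)=0.
$$
Thus both forms vanish on $(\mathsf Y_{C'},\mathsf Q_C)$ for every $C'$. It follows that $G_1(\mathsf T_{C'},\mathsf Q_C)=0$, while (B.2) gives $G_1(\mathsf U_{C'},\mathsf Q_C)=0$. Finally, $G_{1-\xi_v}(\mathsf n,\mathsf Q_C)=0$ for $\mathsf n=\mathsf X_v$ and $\mathsf n=\mathsf Y_{C'}-\mathsf X_v$. ∎

## Appendix C. Proofs

### Proof of Theorem 1

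For (A), choose $c>0$ with $1-\lambda_{\min}(\mathbf R)\le c<\kappa(\Theta)$, and choose $k_0\in\mathcal M\cap\mathcal S(\Theta,c)$. Set $K_{ii}=k_{\theta_i}$ and $K_{ij}=\rho_{ij}k_0$ for $i\ne j$. Then

$$
\widetilde{\mathbf K}=\{\mathbf R-(1-c)\mathbf I\}\,\widetilde k_0+\operatorname{diag}(\widetilde k_{\theta_i}-c\widetilde k_0)
$$

is positive semidefinite.

For (B), we use Theorem 3, whose proof below is independent. By Lemma 3, some finite $\Theta'\subset\Theta$ has $\kappa(\Theta')<\rho$. Let $\theta_i$ cycle through $\Theta'$, and take $r=1$ and $u_i=\sqrt\rho$. This sequence is generic. If the matrices in (B) were attainable for infinitely many $p$, they would be attainable for all $p$, by deleting components. Theorem 3 would then give an element of $\mathcal S(\Theta',\rho)$, contrary to Lemma 3. ∎

### Proof of Theorem 2

*Step 1: two incompatible groups of direct parameters.* By Lemma 3, there is a finite nonempty $\Theta'\subset\Theta$ with $\kappa(\Theta')<1-\lambda$. Take it minimal for inclusion. It has at least two points, so we can partition it into nonempty sets $\Theta_0$ and $\Theta_1$. By minimality, $\kappa(\Theta_a)\ge1-\lambda$ for $a=0,1$.

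Fix a rational $c$ with $\kappa(\Theta')<c<1-\lambda$, and put $\mathcal S_a=\mathcal S(\Theta_a,c)$. These two compact sets are disjoint by Lemma 3, so their distance $\Delta$ for $\|\cdot\|_*$ is positive. Each $\mathcal S_a$ contains a Matérn correlation $k^{(a)}$. After exchanging the indices if necessary, $k^{(1)}$ is at least as smooth as $k^{(0)}$. Then $\widetilde k^{(1)}\le M\widetilde k^{(0)}$ for some integer $M\ge1$. We use this $M$ in Appendix B.

*Step 2: the reduction.* Let $m\ge2$ be an integer, to be fixed in Step 6. Given an instance, create one component for each triple

$$
(\mathsf n,\theta,l),\qquad \mathsf n\text{ a node},\quad\theta\in\Theta_{\operatorname{type}(\mathsf n)},\quad1\le l\le m,
$$

and give it the direct parameter $\theta$. For components $i$ and $j$ with nodes $\mathsf n_i$ and $\mathsf n_j$, set

$$
\sigma_{ii}=G(\mathsf n_i,\mathsf n_i),\qquad\sigma_{ij}=c\,G(\mathsf n_i,\mathsf n_j)\quad(i\ne j).
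$$

By Lemma 6, $\mathbf R$ is $(1-c)\mathbf I$ plus a positive semidefinite matrix. Hence $\lambda_{\min}(\mathbf R)\ge1-c>\lambda$.

Each node involves at most six basis vectors. Each basis vector occurs in a bounded number of nodes and of pairs (i)–(iii). For fixed $m$, the number of nonzero entries per row is therefore bounded by a constant $N$, and the rational matrix $\boldsymbol\sigma$ is computable in polynomial time.

*Step 3: a solution gives a valid model.* Given a solution $\xi$, set $K_{ii}=\sigma_{ii}k_{\theta_i}$ and

$$
K_{ij}=c\,G_0(\mathsf n_i,\mathsf n_j)\,k^{(0)}+c\,G_1(\mathsf n_i,\mathsf n_j)\,k^{(1)},\qquad i\ne j.
$$

By part 2 of Lemma 6, at most one term is nonzero. This is thus a model of the form (2), with collocated covariance $\boldsymbol\sigma$. With $a_i$ the type of $\mathsf n_i$ and $s=\widetilde k^{(1)}/\widetilde k^{(0)}\in[0,M]$, its spectral density is

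$$
c\,\widetilde k^{(0)}\big[(G_0+sG_1)(\mathsf n_i,\mathsf n_j)\big]_{i,j}+\operatorname{diag}\big(\sigma_{ii}(\widetilde k_{\theta_i}-c\widetilde k^{(a_i)})\big).
$$

Both terms are positive semidefinite, so $\mathbf R$ is attainable.

*Step 4: averaging a valid model.* Conversely, suppose that a valid model has the prescribed direct parameters and correlations $\rho'_{ij}$ within $\delta\le1$ of $\rho_{ij}$. Rescale it to have variances $\sigma_{ii}$. Put $\zeta=\delta+1/m$. All the implied constants below are independent of the instance, the model, $m$ and $\delta$.

Let $\overline Z_{\mathsf n}$ be the average of the components with node $\mathsf n$. Let $\overline K(\mathsf n,\mathsf n')$ be the cross-covariance function of $\overline Z_{\mathsf n}$ and $\overline Z_{\mathsf n'}$. It is symmetric in the two nodes, and its value at lag zero is $cG(\mathsf n,\mathsf n')+O(\zeta)$. We need three facts.

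**(a)** Write any defining relation in (B.1) as $\sum_{\mathsf n}t_{\mathsf n}\mathsf n=0$. The field $\sum_{\mathsf n}t_{\mathsf n}\overline Z_{\mathsf n}$ has variance $O(\zeta)$. By the Cauchy–Schwarz inequality, for every node $\mathsf n'$,

$$
\Big\|\sum_{\mathsf n}t_{\mathsf n}\overline K(\mathsf n,\mathsf n')\Big\|_*=O(\zeta^{1/2}).
$$

**(b)** If $G(\mathsf n,\mathsf n')=0$, then $\|\overline K(\mathsf n,\mathsf n')\|_*=O(\zeta)$. Indeed, $|K_{ij}(\boldsymbol h)|\le|K_{ij}(\boldsymbol 0)|$ in any model (2).

**(c)** For any nodes $\mathsf n,\mathsf n'$, possibly equal, and any $\theta\in\Theta_{\operatorname{type}(\mathsf n)}$ and $\theta'\in\Theta_{\operatorname{type}(\mathsf n')}$, there are distinct components $i=(\mathsf n,\theta,l)$ and $j=(\mathsf n',\theta',l')$ with

$$
\|K_{ij}-\overline K(\mathsf n,\mathsf n')\|_*=O(\zeta^{1/2}).
$$

To prove (c), apply Lemma 4 to the $O(m)$ components whose node is $\mathsf n$ or $\mathsf n'$. Let $\boldsymbol\Pi$ average the components within each node, and let $L_{ij}=cG(\mathsf n_i,\mathsf n_j)$. The trace in the lemma is $O(m)$ and the operator norm is $O(1+\delta m)$. After integration over the lag, the squared errors sum to $O(m^2\zeta)$. There are at least $m(m-1)$ eligible pairs, so one of them has squared error $O(\zeta)$.

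Define $f_{Cv}=\overline K(\mathsf Y_C,\mathsf P_{Cv})/(c\varepsilon)$ for $v\in C$. Since

$$
G(\mathsf Y_C-\mathsf X_v,\mathsf P_{Cv})=0,\qquad G(\mathsf X_v,\mathsf P_{Cv}-\mathsf P_{C'v})=0,
$$

facts (a) and (b) give

$$
\|f_{Cv}-f_{C'v}\|_*=O(\zeta^{1/2}),\qquad v\in C\cap C'.
\tag{C.1}
$$

*Step 5: reading one clause.* We claim that there is $\zeta_0>0$, independent of the instance and of the model, with the following property. If $\zeta\le\zeta_0$, then in each clause one of the three functions $f_{Cv}$ is within $\Delta/4$ of $\mathcal S_1$, and the other two are within $\Delta/4$ of $\mathcal S_0$.

Otherwise, take a sequence of instances, models and offending clauses with $\zeta\to0$. Drop the clause index and keep the eleven nodes

$$
\mathsf Y,\ \mathsf A,\ \mathsf B,\ \mathsf E,\ \mathsf W,\ \mathsf P_1,\ \mathsf P_2,\ \mathsf P_3,\ \mathsf U,\ \mathsf T,\ \mathsf Q.
$$

The values of $G$ on these nodes are the same throughout the sequence.

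If $G(\mathsf n,\mathsf n')\ne0$, the pair supplied by (c) has $K_{ij}(\boldsymbol 0)\to cG(\mathsf n,\mathsf n')$, so $|\rho'_{ij}|$ is eventually bounded away from zero. By (3), $\widetilde k_{ij}$ is then bounded by a fixed multiple of $g_+$. Lemma 2 gives a subsequence along which, for all these pairs of nodes,

$$
\overline K(\mathsf n,\mathsf n')\longrightarrow c\,G(\mathsf n,\mathsf n')\,k_{\mathsf n\mathsf n'},\qquad k_{\mathsf n\mathsf n'}\in\overline{\mathcal M}.
$$

If $G(\mathsf n,\mathsf n')=0$, the limit is zero by (b).

Now use (c) with $\mathsf n=\mathsf n'$ and $\theta=\theta'$. The selected pairs satisfy $k_{ij}\to k_{\mathsf n\mathsf n}$ and $\rho'_{ij}\to c$. By (3) and Lemma 2, $c\widetilde k_{\mathsf n\mathsf n}\le\widetilde k_\theta$. This holds for every $\theta\in\Theta_{\operatorname{type}(\mathsf n)}$, so

$$
k_{\mathsf n\mathsf n}\in\mathcal S_{\operatorname{type}(\mathsf n)}.
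$$

By (a), the limits respect the relations (B.1) in each argument. Expand $\mathsf U+\mathsf W=\mathsf Y+\mathsf A$ and $\mathsf T=\mathsf Y+\mathsf B$ in both arguments, and pair the definition of $\mathsf Q$ with $\mathsf Y$. Since $G(\mathsf U,\mathsf U)=2$ and $G(\mathsf U,\mathsf W)=G(\mathsf Y,\mathsf Q)=G(\mathsf Y,\mathsf E)=0$, we obtain

$$
\begin{aligned}
2k_{\mathsf{UU}}+2\varepsilon k_{\mathsf{WW}}&=k_{\mathsf{YY}}+k_{\mathsf{AA}}+2\varepsilon k_{\mathsf{YA}},\\
(2+2\varepsilon)k_{\mathsf{TT}}&=k_{\mathsf{YY}}+k_{\mathsf{BB}}+2\varepsilon k_{\mathsf{YB}},\\
k_{\mathsf{YP}_1}+k_{\mathsf{YP}_2}+k_{\mathsf{YP}_3}&=k_{\mathsf{YA}}+2k_{\mathsf{YB}}.
\end{aligned}
$$

Apply Lemma 1 to each identity. In the first, $k_{\mathsf{WW}}\in\mathcal S_1$ must appear on the right. It differs from $k_{\mathsf{YY}}$ and $k_{\mathsf{AA}}$, which belong to $\mathcal S_0$, so $k_{\mathsf{YA}}=k_{\mathsf{WW}}\in\mathcal S_1$. The second identity gives $k_{\mathsf{YB}}=k_{\mathsf{TT}}\in\mathcal S_0$. By the third, one of the $k_{\mathsf{YP}_l}$ equals $k_{\mathsf{YA}}$ and the other two equal $k_{\mathsf{YB}}$.

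These three functions are the limits of the $f_{Cv}$. This contradicts the choice of the clauses and proves the claim.

*Step 6: conclusion.* Fix $m$ and $\delta$ so that $\zeta\le\zeta_0$ and the bound in (C.1) is less than $\Delta/2$. These choices depend only on $d$, $\Theta$ and $\lambda$.

Set $\xi_v=a$ when $f_{Cv}$ is within $\Delta/4$ of $\mathcal S_a$. By (C.1), this does not depend on the clause $C\ni v$. By Step 5, $\xi$ is a solution. Thus instances with a solution fall under case 1 of the theorem, and instances without one fall under case 2. ∎

### Proof of Theorem 3

Assume assertion 2. For each $p$, Lemma 3 gives $k\in\mathcal M$ with $\|\boldsymbol u_i\|^2\widetilde k\le(1+1/p)\widetilde k_{\theta_i}$ for all $i$. Set $K_{ii}=k_{\theta_i}$ and $K_{ij}=\langle\boldsymbol u_i,\boldsymbol u_j\rangle k/(1+1/p)$ for $i\ne j$. The spectral density is a Gram matrix plus a nonnegative diagonal matrix. The model is therefore valid, and (6) holds.

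Now assume assertion 1, and rescale the models to unit variances. We show that every subsequence has a further subsequence along which (7) holds, with a function $k_0$ that satisfies assertion 2.

*Step 1: the limiting covariance of the factors.* Let $\mathbf U$ be the $p\times r$ matrix of loadings. By genericity, $\mathbf U^\top\mathbf U/p$ has a positive definite limit. For large $p$, put

$$
\mathbf A_p(\boldsymbol h)=(\mathbf U^\top\mathbf U)^{-1}\mathbf U^\top\mathbf K(\boldsymbol h)\mathbf U(\mathbf U^\top\mathbf U)^{-1}.
$$

By (6), $\|\mathbf R-\mathbf U\mathbf U^\top\|_{\rm op}=o(p)$, and hence $\mathbf A_p(\boldsymbol 0)\to\mathbf I$. Apply Lemma 4 with $\mathbf L=\mathbf U\mathbf U^\top$ and the projection onto the columns of $\mathbf U$. This gives

$$
\frac1{p^2}\sum_{i,j}\|K_{ij}-\boldsymbol u_i^\top\mathbf A_p\boldsymbol u_j\|_*^2\longrightarrow0.
\tag{C.2}
$$

By (3), all the $K_{ij}$ belong to

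$$
\mathcal C=\{tk:\ k\in\overline{\mathcal M},\ |t|\le1,\ |t|\widetilde k\le g_+\}.
$$

This set is compact for uniform convergence: a sequence with $t\to0$ tends to zero, and Lemma 2 applies when $|t|$ stays away from zero. The entries of $\mathbf A_p$ are combinations of the $K_{ij}$ with coefficients $O(p^{-2})$. They thus lie in a fixed multiple of the closed convex hull of the symmetric set $\mathcal C$, which is also compact. Along a subsequence, $\mathbf A_p$ converges uniformly to some $\mathbf A$, and (C.2) holds with $\mathbf A$ in place of $\mathbf A_p$.

*Step 2: this covariance is separable.* The squared $\|\cdot\|_*$-distance from $\boldsymbol u^\top\mathbf A\boldsymbol u'$ to $\mathcal C$ is continuous in $(\boldsymbol u,\boldsymbol u')$. By (C.2) and weak convergence, it vanishes $P\otimes P$-almost everywhere. Since $\mathbf A(\boldsymbol 0)=\mathbf I$, for almost every pair there is $k\in\overline{\mathcal M}$ with

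$$
\boldsymbol u^\top\mathbf A\boldsymbol u'=\langle\boldsymbol u,\boldsymbol u'\rangle\,k.
\tag{C.3}
$$

By genericity and Fubini's theorem, any nonzero bilinear form is nonzero almost everywhere. In particular, we may assume that $\langle\boldsymbol u,\boldsymbol u'\rangle\ne0$ in (C.3). Then $k$ lies in the finite-dimensional span of the entries of $\mathbf A$, so Lemma 1 leaves finitely many possibilities for it. One of them, say $k_0$, occurs with positive probability.

For each $\boldsymbol h$, the bilinear form with matrix $\mathbf A(\boldsymbol h)-k_0(\boldsymbol h)\mathbf I$ vanishes with positive probability, and is therefore zero. Hence $\mathbf A=k_0\mathbf I$.

*Step 3: returning to the components.* By (6), (C.2) and Markov's inequality, there are numbers $\eta_p\to0$ such that all but $o(p^2)$ pairs are *good*, in the sense that

$$
|\rho_{ij}-\langle\boldsymbol u_i,\boldsymbol u_j\rangle|+\|K_{ij}-\langle\boldsymbol u_i,\boldsymbol u_j\rangle k_0\|_*\le\eta_p.
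$$

Fix $\eta>0$. Along any sequence of good pairs with $|\langle\boldsymbol u_i,\boldsymbol u_j\rangle|\ge\eta$, we have $\|k_{ij}-k_0\|_*\to0$. By (3) and Lemma 2, the convergence is uniform and the spectral densities converge pointwise.

The upper limit of the proportion of pairs with $|\langle\boldsymbol u_i,\boldsymbol u_j\rangle|<\eta$ is at most $(P\otimes P)(|\langle\boldsymbol u,\boldsymbol u'\rangle|\le\eta)$. This tends to zero with $\eta$, which proves (7).

Finally, let $(\theta,\boldsymbol u)$ belong to the support of $P$, with $\boldsymbol u\ne\boldsymbol 0$. Each of its neighborhoods contains a positive proportion of the terms. We can therefore select good pairs whose two terms both tend to $(\theta,\boldsymbol u)$. Passing to the limit in (3) gives $\|\boldsymbol u\|^2\widetilde k_0\le\widetilde k_\theta$. This inequality is trivial for $\boldsymbol u=\boldsymbol 0$, and assertion 2 follows. ∎

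### Proof of Theorem 4

Write $x=\|\boldsymbol\omega\|^2$ and take unit variances.

*Sufficiency in (A).* Put $b=\nu+d/2$ and $c_\nu=\Gamma(b)/(\Gamma(\nu)\pi^{d/2})$. If $\alpha^2=\mu/\psi$ with $\mu,\psi>0$, then

$$
\widetilde k_{(\alpha,\nu)}=c_\nu\,\mu^\nu\psi^{d/2}(\mu+\psi x)^{-b}.
\tag{C.4}
$$

Let $\mu_i=\alpha_i^{2\gamma}$ and $\psi_i=\alpha_i^{2\gamma-2}$, and let $\mu_{ij}$ and $\psi_{ij}$ be their pairwise arithmetic means. Then (10) reads $\alpha_{ij}^2=\mu_{ij}/\psi_{ij}$. The matrix with entries

$$
(\mu_{ij}+\psi_{ij}x)^{-b}=\frac1{\Gamma(b)}\int_0^\infty t^{b-1}e^{-t(\mu_i+\psi_ix)/2}e^{-t(\mu_j+\psi_jx)/2}\,\mathrm dt
$$

is positive semidefinite. By (C.4), Schur's product theorem and a diagonal rescaling, the model is valid if $[\rho_{ij}e^{D_{ij}}]$ is positive semidefinite, where

$$
D_{ij}=\nu\ln\frac{\mu_{ij}}{\sqrt{\mu_i\mu_j}}+\frac d2\ln\frac{\psi_{ij}}{\sqrt{\psi_i\psi_j}}.
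$$

Frullani's integral gives

$$
\ln\frac{s+s'}{2\sqrt{ss'}}=\frac12\int_0^\infty\big(e^{-ts/2}-e^{-ts'/2}\big)^2\,\frac{\mathrm dt}t.
$$

Thus $D_{ij}=\|y_i-y_j\|^2_{L^2}$ on two copies of $(0,\infty)$ with measure $\mathrm dt/t$, where $y_i$ equals $\sqrt{\nu/2}\,e^{-t\mu_i/2}$ on the first copy and $\sqrt{d/4}\,e^{-t\psi_i/2}$ on the second. At each point, $y_i$ is monotone in $\alpha_i$. It therefore lies between the functions associated with $\alpha_-$ and $\alpha_+$, whose squared distance is $-\ln\rho_\star$. Lemma 5 applies.

*Sharpness in (A).* Consider a valid bivariate model with the extreme scales, arbitrary cross parameters and $\rho_{12}\ne0$. Define $f$ and $q$ by

$$
|\rho_{12}|\,\widetilde k_{12}=c_\nu(\alpha_-\alpha_+)^\nu f(x)^{-b},\qquad q(x)=\sqrt{(\alpha_-^2+x)(\alpha_+^2+x)}.
$$

Then (3) reads $f\ge q$. The function $f$ is a positive multiple of a power of $\alpha_{12}^2+x$. The exponent is at least one, since $q(x)\sim x$, so $f$ is convex. As $q$ is concave, an affine function lies between them.

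The tangents to $q$ on $[0,\infty)$, together with its asymptote, are the lines

$$
q_t(x)=\alpha_-\alpha_+\cosh(\ell-t)+x\cosh t,\qquad0\le t\le\ell.
$$

An affine majorant of $q$ has slope at least one. If the slope is at most $\cosh\ell$, it dominates the parallel line $q_t$. Otherwise it dominates $q_\ell$, the tangent at zero. Hence $f\ge q_t$ for some $t\in[0,\ell]$. Integrating over $\boldsymbol\omega$ and using (C.4), we get

$$
|\rho_{12}|\le\cosh(\ell-t)^{-\nu}\cosh(t)^{-d/2}\le\rho_\star.
$$

*Case (B).* With $\alpha_{ij}=\alpha$ and $\nu_{ij}=(\nu_i+\nu_j)/2$, the spectral density matrix is, at each frequency, a diagonal rescaling of $[\rho_{ij}e^{D_{ij}}]$, where now

$$
D_{ij}=\tfrac12\ln\Phi(\nu_i)+\tfrac12\ln\Phi(\nu_j)-\ln\Phi(\nu_{ij}).
$$

The integral formula for the trigamma function gives

$$
(\ln\Phi)''(\nu)=\int_0^\infty t^2e^{-\nu t}w(t)\,\mathrm dt,\qquad w(t)=\frac{1-e^{-td/2}}{t(1-e^{-t})}>0.
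$$

Integrating twice, we obtain

$$
D_{ij}=\frac12\int_0^\infty\big(e^{-t\nu_i/2}-e^{-t\nu_j/2}\big)^2w(t)\,\mathrm dt.
$$

The functions $e^{-t\nu_i/2}$ are monotone in $\nu_i$, and the value of $D_{ij}$ at the two endpoints is $-\ln\rho_\star$. Lemma 5 gives sufficiency. For sharpness, integrate (3): the integral of $(\widetilde k_{(\alpha,\nu_-)}\widetilde k_{(\alpha,\nu_+)})^{1/2}$ equals (9). ∎
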